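\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\nopt{n_{\rm opt}}
\DeclareMathOperator{\tr}{tr}

\title{Sample Complexity of Shallow Quadratic Networks\\ with Chosen Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a one-hidden layer network with quadratic activation, at least as wide as the input dimension $d$, that is trained on labels from a teacher of width $m^*<d$.
Sarao Mannelli, Vanden-Eijnden and Zdeborov\'a proposed that recovery takes $n_c=d(m^*+1)-\frac12m^*(m^*+1)$ samples, which is $d-m^*$ more than the number of parameters of the teacher.
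We ask how far this number can be lowered by a single choice of inputs that must work for almost every teacher.
We prove that inputs drawn from a density never go below $n_c$.
We then construct explicit inputs that go below it by a multiple of $d$ for every fixed $m^*\ge2$.
They exceed the number of parameters by at most $6d/m^*+3$, and they are within two samples of the optimum when $m^*\ge 2d/3$.
Gradient descent on these data recovers the teacher without regularization.
Finally we show that the parameter count is out of reach for a single unit teacher, where every choice of inputs needs at least $3d/2$ samples.
\end{abstract}

\section{Introduction}

A wide student network is easier to optimize than a narrow one, but it also has more ways to fit the data without learning the rule behind them. One therefore expects to pay for width with samples. It is less clear how much of this price is due to the width itself, and how much to the inputs on which the network is trained.

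Quadratic activations allow one to pose the question exactly. A student with $m\ge d$ hidden units represents an arbitrary positive semidefinite $d\times d$ matrix, and its training loss has no local minimum other than the global ones \cite{du,solta,venturi}. Whether it learns the teacher comes down to whether the teacher is the only positive semidefinite matrix that fits the data. For a teacher of width $m^*<d$ and Gaussian inputs, Sarao Mannelli, Vanden-Eijnden and Zdeborov\'a \cite{svz} used a heuristic count of constraints to put the threshold at
\begin{equation}\label{eq:nc}
 n_c=D+(d-m^*),\qquad\text{where}\qquad D=dm^*-\tfrac12m^*(m^*-1)
\end{equation}
is the number of parameters of the teacher. For large $d$ this is $\alpha_c=m^*+1$ samples per dimension. By comparison, $D+1$ generic samples single out almost every teacher among the networks of its own width \cite{rwx}. Formula \eqref{eq:nc} thus sets the price of over-parametrization at $d-m^*$ samples.

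The count behind \eqref{eq:nc} makes no use of the input distribution, and the standard hand-made data set for this problem has exactly $n_c$ inputs. It is natural to suspect that $n_c$ is a barrier for all data. We find that it is a barrier for generic data, and that well chosen inputs remove all but a fraction $O(1/m^*)$ of the price, up to three samples.

\paragraph*{Main contributions:} Let $\nopt(d,m^*)$ be the smallest number of inputs, fixed before any label is seen, for which almost every teacher of width $m^*$ is the only minimizer of the empirical loss.
\begin{itemize}
\item We prove that $D+1\le\nopt\le D+6d/m^*+3$, using explicit inputs with entries in $\{0,\pm1\}$. When $m^*$ is proportional to $d$, over-parametrization therefore costs a bounded number of samples. When $m^*\ge2d/3$ we have $\nopt\le D+3$.
\item We show that the same construction beats $\alpha_c=m^*+1$ for every fixed $m^*\ge2$. On these inputs the training loss controls the generalization error, and gradient descent converges to the teacher. A complex version determines almost every rank-one matrix among all positive semidefinite ones from fewer than $20d/7$ intensities, in place of $3d-2$.
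\item We prove that $\nopt(d,1)\ge3d/2$, whereas $D+1=d+1$. For phase retrieval, over-parametrization has a price linear in $d$ whatever the inputs.
\item We prove that for every $m^*$, fewer than $n_c$ inputs drawn from any density almost surely fail on an open set of teachers.
\end{itemize}

Sec.~\ref{sec:problem} sets up the model and relates identification to training. Sec.~\ref{sec:upper} gives the construction. Sec.~\ref{sec:lower} gives the lower bounds and says what remains open. The proofs are in the appendix.

\paragraph*{Related works:} That positivity alone can single out a low-rank matrix from random rank-one measurements goes back to \cite{dh,cl}. Thresholds for Gaussian data are studied in \cite{svz,ash} at fixed teacher width and in \cite{mbb} at extensive width, and teachers with $m^*\ge d$ are treated in \cite{gkz}. Our results neither use nor locate these thresholds.

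Recovery of almost every matrix of a given rank \emph{among the matrices of that rank} is governed by the parameter count \cite{rwx}. For complex phase retrieval the exact answer is $2d$ \cite{fink,xu}. The property needed by a wide student is stronger. In quantum tomography it is called strict completeness, with a failure set of measure zero \cite{bdk}. If measurements of any rank are allowed, the parameter count plus one is enough: one reads the first $m^*$ rows of the matrix and its trace \cite{fsc,bdk}. We borrow this use of the trace. A label, however, is a rank-one measurement. The best rank-one schemes that we know of read the whole diagonal in place of the trace, which takes $n_c$ measurements over $\RR$, and $3d-2$ for a complex matrix of rank one \cite{fsc}. In sensor network localization this method is called lateration \cite{zsy,ni}.

For inputs that are differences of two coordinate vectors, our question becomes the generic universal rigidity of graphs. Jord\'an and Nguyen \cite{jn} asked whether a graph on $v$ vertices needs $2v-3$ edges to have this property on the line, which is the value of $n_c$ at $m^*=1$ and $d=v-1$. Dantas e Moura, Jord\'an and Silverman \cite{djs} proved the bound $3v/2$ for $v\ge6$ by removing vertices of degree two. Our bound for $m^*=1$ has the same constant and holds for arbitrary vectors, where no such induction is available. Its proof adapts the idea of prescribing edge directions, known as parallel redrawing \cite{whiteley}. Our bound for generic inputs extends to all $m^*$ the two-hyperplane argument of \cite{bce}.

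\section{Problem formulation}\label{sec:problem}

We use the model of \cite{svz}. The teacher and the student compute $x^TA^*x$ and $x^TAx$, where
\begin{equation}
 A^*=\frac1{m^*}\sum_{i=1}^{m^*}w_i^*(w_i^*)^T,\qquad A=\frac1m\sum_{j=1}^m w_jw_j^T,\qquad m^*<d\le m .
\end{equation}
We write $A^*=W^*(W^*)^T$, where $W^*\in\RR^{d\times m^*}$ has columns $w_i^*/\sqrt{m^*}$. For inputs $x_1,\dots,x_n\in\RR^d$ the empirical loss is
\begin{equation}
 E_n(A)=\frac1{2n}\sum_{k=1}^n\big(x_k^T(A-A^*)x_k\big)^2 ,
\end{equation}
and the student follows the gradient descent (GD) flow $\dot w_j=-\frac m2\,\partial_{w_j}E_n$.

We say that the inputs \emph{identify} the teacher if $A^*$ is the only positive semidefinite zero of $E_n$. This is exactly the condition for training to succeed.

\begin{lemma}\label{lem:gd}
Fix any inputs and any teacher, and draw the initial weights independently from the standard Gaussian distribution. Then $A(t)\to A^*$ almost surely if and only if the inputs identify the teacher.
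\end{lemma}

The ``if'' part is essentially Theorem~4.1 of \cite{svz}. Appendix~\ref{app:gd} gives the argument for arbitrary inputs.

We define $\nopt(d,m^*)$ as the least $n$ such that some $x_1,\dots,x_n$ identify Lebesgue almost every $W^*$. Any guarantee that is uniform over the covariance of a Gaussian teacher requires this property. Indeed, the set of unidentified $W^*$ is semialgebraic, so either it is null or it has an interior point $W_0$ of full rank. Identification depends only on the range of $W^*$. In the second case, teacher weights drawn from $\mathcal N(0,W_0W_0^T+\epsilon I_d)$ are therefore unidentified with probability tending to one as $\epsilon\to0$.

The following elementary bounds are our starting point. They are proven in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:base}
For $1\le m^*<d$ we have $D+1\le\nopt(d,m^*)\le n_c$.
\end{lemma}

\section{Identification Close to the Number of Parameters}\label{sec:upper}

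Our main result places $\nopt$ near the lower end of the interval in Lemma~\ref{lem:base}.

\begin{theorem}[Chosen inputs]\label{th:upper}
Let $2\le m^*<d$. There are explicit inputs $x_1,\dots,x_n\in\{0,\pm1\}^d$ with
\begin{equation}\label{eq:upper}
 n\le D+\min\left\{3\Big\lceil\frac{2(d-m^*)}{m^*+3}\Big\rceil,\ \Big\lceil\frac67(d-m^*)\Big\rceil\right\}
\end{equation}
and the following property. For every teacher of width at most $m^*$ whose weight matrix has no vanishing maximal minor, there is $\kappa>0$ such that
\begin{equation}\label{eq:stable}
 E_n(A)\ge\kappa\,\|A-A^*\|_F^2\qquad\text{for all positive semidefinite }A .
\end{equation}
In particular $\nopt(d,m^*)\le n$, and GD on these inputs recovers almost every teacher.
\end{theorem}

For fixed $m^*\ge2$ and $d\to\infty$, the optimal number of samples per dimension thus lies between
\begin{equation}
 m^*\qquad\text{and}\qquad m^*+\min\Big\{\frac{6}{m^*+3},\ \frac67\Big\}<\alpha_c .
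\end{equation}
If $m^*\ge2d/3-1$, then $D+1\le\nopt\le D+3$. The gain is already visible at small sizes: $23$ inputs suffice for $(d,m^*)=(9,2)$, where $n_c=24$. For $(d,m^*)=(1000,100)$ the excess over $D$ drops from $900$ to at most $54$. By \eqref{eq:stable}, a small training loss implies a small error on Gaussian test inputs, with a constant that depends on the teacher.

\paragraph*{Idea of the construction.} Lateration spends $m^*+1$ labels on each new coordinate $z$: one gives the diagonal entry $z^TAz$, and the others give the entries $t^TAz$ for $m^*$ reference coordinates $t$. By positivity, a single trace could replace all of these diagonal entries. The difficulty is that the label of $t+z$ yields $t^TAz$ only after $z^TAz$ has been paid for.

We avoid this payment with a helper coordinate $s$. The labels at the corners $s$, $s+t$, $s+z$, $s+t+z$ of a parallelogram give $t^TAz$ and do not give $z^TAz$. The first three labels are not lost, because they later serve as lateration data for $s$ itself. They can also be shared between parallelograms. With its $m^*+1$ lateration labels, one helper supports a whole rectangle of about $(m^*)^2/4$ entries, at the cost of one more label per entry.

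\paragraph*{The inputs.} Write $r=m^*$ and $[p]=\{1,\dots,p\}$. Call the first $r$ coordinate vectors $t_1,\dots,t_r$ \emph{anchors}, and begin with the $r(r+1)/2$ inputs
\begin{equation}\label{eq:anchors}
 t_a\quad(a\in[r]),\qquad t_a+t_{a'}\quad(a<a').
\end{equation}
The other $d-r$ coordinate vectors are split into blocks of two kinds. A \emph{plain block} consists of one coordinate vector $s$ and has the $r+1$ inputs $s$ and $s+t_a$, $a\in[r]$.

A \emph{compound block} consists of coordinate vectors $z_1,\dots,z_p$ and helpers $s_1,\dots,s_b$. It is specified by sets $I_i\subset[r]$ and $Z_i\subset[p]$, $i\in[b]$, such that
\begin{equation}\label{eq:tiling}
 \text{each $(a,l)\in[r]\times[p]$ lies in exactly one $I_i\times Z_i$},\qquad |I_i|+|Z_i|\le r,\qquad Z_1=[p].
\end{equation}
Choose $I_i\subset I_i^+\subset[r]$ with $|I_i^+|+|Z_i|=r$. The inputs of the block are
\begin{align}
 &s_i,\qquad s_i+t_a\ \ (a\in I_i^+),\qquad s_i+z_l\ \ (l\in Z_i), && i\in[b],\label{eq:in1}\\
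 &s_i+t_a+z_l\ \ (a\in I_i,\ l\in Z_i), && i\in[b],\label{eq:in2}\\
 &s_1-z_1-\dots-z_p .\label{eq:in3}
\end{align}
The last input plays the role of the trace. It puts $s_1$ at the center of a simplex of inputs, a classical source of semidefinite stresses in rigidity theory \cite{connelly}.

A compound block has $b(r+1)+rp+1$ inputs, that is, $r$ per coordinate and an \emph{excess} of $b+1$. A plain block has excess $1$. Since $r(r+1)/2+r(d-r)=D$, the total number of inputs is $D$ plus the sum of the excesses. Split $[r]$ into halves $I'$ and $I''$ of sizes $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$. We use two solutions of \eqref{eq:tiling}, both valid for all $r\ge2$:
\begin{itemize}
\item[(a)] $1\le p\le\lfloor r/2\rfloor$ and $b=2$, with the pairs $(I_i,Z_i)$ equal to $(I',[p])$ and $(I'',[p])$. This block has $p+2$ coordinates and excess $3$.
\item[(b)] $p=2$ and $b=5$, with the pairs $(\emptyset,\{1,2\})$, $(I',\{1\})$, $(I'',\{1\})$, $(I',\{2\})$ and $(I'',\{2\})$. This block has $7$ coordinates and excess $6$.
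\end{itemize}
They give the two terms in \eqref{eq:upper}. Theorem~\ref{th:upper} is proven in Appendix~\ref{app:upper}.

\paragraph*{Complex inputs.} A complex anchor counts as two real ones, so over $\CC$ the construction already gains at rank one.

\begin{proposition}\label{prop:complex}
Let $1\le r<d$. There are vectors $x_1,\dots,x_n\in\CC^d$ with
\[
 n\le 2dr-r^2+\min\left\{3\Big\lceil\frac{d-r}{r+2}\Big\rceil,\ \Big\lceil\frac67(d-r)\Big\rceil\right\}
\]
such that, for almost every $W\in\CC^{d\times r}$, the numbers $x_k^\dagger WW^\dagger x_k$ determine $WW^\dagger$ among all positive semidefinite Hermitian matrices.
\end{proposition}

For $r=1$ the bound is less than $20d/7$, and it is less than $3d-2$ as soon as $d\ge8$. The proof is in Appendix~\ref{app:complex}.

\section{Lower Bounds on the Number of Samples}\label{sec:lower}

A helper needs room for one anchor and one other coordinate, so the construction is not available for a real teacher with a single unit. In that case no choice of inputs comes close to the parameter count.

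\begin{theorem}[Single unit teacher]\label{th:single}
Let $m^*=1$, $d\ge2$ and $n<3d/2$. For all inputs $x_1,\dots,x_n\in\RR^d$ there is a nonempty open set of teachers that are not identified. Hence
\[
 \tfrac32d\le\nopt(d,1)\le2d-1 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:single}, looks for a quadratic form $(u\cdot x)(v\cdot x)-(h\cdot x)^2$ that vanishes on all the inputs. Prescribing the ratios $(h\cdot x_k)/(u\cdot x_k)$ turns this into $2n$ linear equations in $3d$ unknowns. The freedom to vary the ratios then shows that the solution is nondegenerate, which makes the failure persist on an open set of teachers.

It matters here that the inputs are fixed in advance. A learner who sees the labels of $e_1,\dots,e_d$ and $e_1+\dots+e_d$ can determine almost every $w^*$ up to sign, and can then ask for the label of $w^*$. These $d+2$ inputs identify the teacher, since $\tr A=|w^*|^2$ and $(w^*)^TAw^*=|w^*|^4$ force $A=w^*(w^*)^T$.

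The inputs of Sec.~\ref{sec:upper} satisfy many linear relations. The next theorem shows that some degeneracy is unavoidable, and gives the count \eqref{eq:nc} a rigorous meaning at every size.

\begin{theorem}[Generic inputs]\label{th:generic}
Let $1\le m^*<d$ and $n<n_c$. For Lebesgue almost every $(x_1,\dots,x_n)$ there is a nonempty open set of teachers that are not identified.
\end{theorem}

This is proven in Appendix~\ref{app:generic}. It does not make the construction fragile for a given teacher. The proof of \eqref{eq:stable} shows that identification survives small perturbations of the inputs, but the size of the allowed perturbation depends on the teacher.

\paragraph*{What remains open.} The order $d/m^*$ of our upper bound on $\nopt-D$ is optimal at both ends of the range: for $m^*=1$ by Theorem~\ref{th:single}, and for $m^*$ proportional to $d$ by Lemma~\ref{lem:base}. We have not proved that it is optimal in between, and for $m^*\ge2$ our only lower bound valid for all inputs is $D+1$. For $m^*=1$ we have not closed the gap between $3d/2$ and $2d-1$.

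\appendix
\numberwithin{equation}{section}

\section{Proofs and Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:gd}}\label{app:gd}

We use three standard facts. A bounded trajectory of the gradient flow of a real analytic function converges to a critical point \cite{loj}. Every local minimum of such a function is Lyapunov stable \cite{ak}. For a $C^1$ map whose differential is everywhere invertible, the points whose orbit converges to a fixed point with an eigenvalue of modulus larger than one form a null set \cite{lee}.

Suppose that the teacher is identified. The inputs then span $\RR^d$, since otherwise $A^*+ee^T$ fits the data for any $e$ orthogonal to them. The loss is therefore coercive in $W=(w_1,\dots,w_m)$, and $W(t)$ converges to a critical point.

A critical point satisfies $GW=0$, where $G=\nabla E_n(A)$. If $E_n(A)>0$, then
\[
 0<2E_n(A)=\tr\big(G(A-A^*)\big)=-\tr(GA^*),
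\]
so $G$ has an eigenvector $e$ with a negative eigenvalue. Then $e^TW=0$, so $W$ has rank less than $d\le m$, and $Wf=0$ for some unit vector $f$. Along $W+\tau ef^T$ the student is $A+\tau^2ee^T/m$, and the loss has a negative second derivative at $\tau=0$. The third fact, applied to the time-one map of the flow, shows that such limits have probability zero. Hence $A(t)$ almost surely converges to a zero of $E_n$, which is $A^*$.

If the teacher is not identified, take weights that represent another zero of $E_n$. By Lyapunov stability, $A(t)$ stays away from $A^*$ for all initial conditions in a neighborhood of these weights. This neighborhood has positive probability. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}

From now on $r=m^*$. The inputs $e_j$ and $e_a+e_j$, with $a\le r$ and $a<j$, number $n_c$. They determine the diagonal and the first $r$ rows of $A$. For almost every teacher the leading $r\times r$ block is invertible. Its Schur complement in $A$ is positive semidefinite and has the same diagonal as its Schur complement in $A^*$, which is zero. Hence $A=A^*$.

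Now let $n\le D$. The positive semidefinite matrices of rank $r$ form a manifold of dimension $D$. On it, consider the label map $A\mapsto(x_k^TAx_k)_k$ and the nonempty open set where its differential has maximal rank. If this rank is less than $D$, the constant rank theorem shows that no point of the open set is identified. Otherwise $n=D$ and the map is a local diffeomorphism there. For $A^*$ in the open set and small $\eta>0$, some $A'$ in the manifold then has labels $x_k^TA^*x_k-\eta|x_k|^2$. The matrix $A'+\eta I_d$ fits the data and has full rank, so it differs from $A^*$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We first count the inputs. Split the $d-r$ non-anchor coordinates into as few groups as possible of size at most $\lfloor r/2\rfloor+2$. This size is at least $(r+3)/2$, so there are at most $\lceil2(d-r)/(r+3)\rceil$ groups. Make each group of size at least $3$ a block of type (a), and use plain blocks for the smaller groups. Every group has excess at most $3$, which gives the first bound in \eqref{eq:upper}. For the second bound, use $\lfloor(d-r)/7\rfloor$ blocks of type (b) and plain blocks for the rest. The total excess is $d-r-\lfloor(d-r)/7\rfloor=\lceil6(d-r)/7\rceil$.

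Let $K=\ker A^*$. By the assumption on the minors, $(W^*)^T$ maps the span of any $r$ coordinate vectors onto its whole image. Thus
\begin{equation}\label{eq:compl}
 Y+K=\RR^d\qquad\text{for every subspace $Y$ spanned by $r$ coordinate vectors.}
\end{equation}
Let $\mathcal C$ be the closed cone of symmetric matrices that are positive semidefinite on $K$. It contains $A-A^*$ whenever $A$ is positive semidefinite. We will show that
\begin{equation}\label{eq:claim}
 H\in\mathcal C\ \text{ and }\ x_k^THx_k=0\ \text{ for all }k\qquad\Longrightarrow\qquad H=0 .
\end{equation}
The function $\sum_k(x_k^THx_k)^2$ then has a positive minimum on the compact set $\{H\in\mathcal C:\|H\|_F=1\}$, which gives \eqref{eq:stable}. This minimum is continuous in the inputs, so it stays positive under small perturbations of them.

Take $H$ as in \eqref{eq:claim}, and write $H(x,y)=x^THy$ and $q(x)=H(x,x)$. Let $T$ be the span of the anchors. By \eqref{eq:anchors}, $q$ vanishes on $T$. In the first two steps we fix a compound block and let $Z$ be the span of $z_1,\dots,z_p$.

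\emph{Step 1: $H(T,Z)=0$.} Every pair $(a,l)$ lies in some $I_i\times Z_i$. By \eqref{eq:in1} and \eqref{eq:in2},
\[
 2H(t_a,z_l)=q(s_i+t_a+z_l)-q(s_i+t_a)-q(s_i+z_l)+q(s_i)=0 .
\]

\emph{Step 2: $q$ vanishes on $T+Z$.} Given $z\in Z$, use \eqref{eq:compl} to find $t\in T$ with $z-t\in K$. By Step~1, $q(z)=q(z-t)\ge0$. So $q$ is positive semidefinite on $Z$. Since $Z_1=[p]$, we have $q(s_1)=q(s_1+z_l)=0$ for all $l$, and hence $2H(s_1,z_l)=-q(z_l)$. The input \eqref{eq:in3} now gives
\[
 0=q\Big(s_1-\sum_lz_l\Big)=\sum_lq(z_l)+q\Big(\sum_lz_l\Big).
\]
All terms on the right are nonnegative, so every $q(z_l)$ is zero. A positive semidefinite form with zero diagonal is zero. Thus $q$ vanishes on $Z$, and by Step~1 on $T+Z$.

\emph{Step 3: for every non-anchor coordinate vector $e$, the form $q$ vanishes on $Y_e+\RR e$, where $Y_e$ is spanned by $r$ other coordinate vectors.} If $e=z_l$, or if $e$ forms a plain block, take $Y_e=T$. If $e=s_i$ is a helper, let $Y_e$ be spanned by the $t_a$ with $a\in I_i^+$ and the $z_l$ with $l\in Z_i$. Then $q$ vanishes on $Y_e$ by Step~2, and the inputs \eqref{eq:in1} give $q(s_i)=0$ and $H(s_i,Y_e)=0$.

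\emph{Step 4: $H=0$.} By \eqref{eq:compl} there is $y_e\in Y_e$ such that $k_e=e-y_e$ lies in $K$. By Step~3, $q(k_e)=0$ and $H(k_e,Y_e)=0$. Since $q$ is positive semidefinite on $K$, the Cauchy--Schwarz inequality also gives $H(k_e,K)=0$. Using \eqref{eq:compl} again we obtain $Hk_e=0$. The span of $T$ and the vectors $k_e$ contains every $e$ with $Y_e=T$, and therefore also every helper. So it is all of $\RR^d$. As $H$ annihilates the $k_e$ and $q$ vanishes on $T$, we conclude that $H=0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:complex}}\label{app:complex}

Let $T$ be the complex span of $e_1,\dots,e_r$. Replace \eqref{eq:anchors} by the $r^2$ inputs $e_a$, $e_a+e_{a'}$ and $e_a+\mathrm ie_{a'}$, $a<a'\le r$, which determine a Hermitian form on $T$. Build the blocks on $e_{r+1},\dots,e_d$ as before, using the $2r$ anchors $e_1,\mathrm ie_1,\dots,e_r,\mathrm ie_r$. The number of inputs is $r^2+2r(d-r)$ plus the sum of the excesses, and blocks of type (a) now have up to $r+2$ coordinates. This gives the stated count.

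Let $K=\ker W^\dagger$, and let $H$ be a Hermitian matrix that is positive semidefinite on $K$ and satisfies $x_k^\dagger Hx_k=0$ for all $k$. Run Steps 1--4 with the real symmetric form $\operatorname{Re}(x^\dagger Hy)$, taking all spans over $\RR$. They use \eqref{eq:compl} only for the subspaces $Y_e$, each spanned by $2r$ vectors that are anchors or vectors $z_l$. For almost every $W$ the images of the anchors under $W^\dagger$ form a real basis of $\CC^r$, and the vectors $W^\dagger z_l$ are free variables. Hence $W^\dagger Y_e=\CC^r$, that is $Y_e+K=\CC^d$, for almost every $W$. As before we obtain $Hk_e=0$. The $k_e$ and $T$ span $\CC^d$ over $\CC$, so $H=0$. \hfill$\square$

\subsection{A criterion for failure on an open set}

Both lower bounds rest on the following lemma.

\begin{lemma}\label{lem:open}
Let $r<d$, let $S\ne\{0\}$ be a subspace of $\RR^d$, and let $J$ be the set of $k$ for which $x_k$ is not orthogonal to $S$. For $d\times r$ matrices $U,V$ with columns in $S$ and for $h\in S$, define
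\[
 \Phi_k(U,V,h)=x_k^TUV^Tx_k-(h\cdot x_k)^2,\qquad k\in J .
\]
If $\Phi:S^r\times S^r\times S\to\RR^J$ has a zero at which its differential is onto, then a nonempty open set of teachers of width $r$ is not identified.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the linear map $B\mapsto(x_k^TBx_k)_{k\in J}$ on the symmetric matrices with range in $S$. Since $\Phi=\mathcal A\big(\frac12(UV^T+VU^T)-hh^T\big)$, the hypothesis implies that $\mathcal A$ is onto. Fix a linear right inverse $\mathcal R$ of $\mathcal A$.

Let $P$ be the orthogonal projection on $S$. The image of $\Phi$ contains a neighborhood of zero, so for some $\eta>0$ there is $(U,V,h)$ with $\Phi_k(U,V,h)=\eta\,x_k^TPx_k$ for all $k\in J$. For an arbitrary $W\in\RR^{d\times r}$ set
\[
 B(W)=hh^T+\eta P+\mathcal R\Big(\big(x_k^T(W-U)V^Tx_k\big)_{k\in J}\Big).
\]
Then $x_k^TB(W)x_k=x_k^TWV^Tx_k$ for $k\in J$, and for $k\notin J$ both sides are zero. For $W$ in a neighborhood of $U$, the matrix $B(W)$ is positive definite on $S$. For such $W$ consider
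\begin{align*}
 A&=WW^T+\epsilon\big(2B(W)-WV^T-VW^T\big)\\
  &=(W-\epsilon V)(W-\epsilon V)^T+\epsilon\big(2B(W)-\epsilon VV^T\big).
\end{align*}
The first line shows that $A$ has the same labels as $WW^T$. The second shows that $A$ is positive semidefinite for small $\epsilon>0$, because the columns of $V$ lie in $S$.

Finally fix a nonzero $e\in S$. Since $r<d$, the matrix $(W,e)$ has rank $r+1$ for an open dense set of $W$. For these $W$ there is $y$ with $W^Ty=0$ and $e\cdot y\ne0$. Then $y^TAy=2\epsilon\,y^TB(W)y>0$, and so $A\ne WW^T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:single}}\label{app:single}

If the inputs do not span $\RR^d$, no teacher is identified. Assume that they do. For $\mu\in\RR^n$ consider the linear system
\begin{equation}\label{eq:dir}
 h\cdot x_k=\mu_k\,(u\cdot x_k),\qquad v\cdot x_k=\mu_k^2\,(u\cdot x_k),\qquad k=1,\dots,n,
\end{equation}
in the unknown $\xi=(u,v,h)\in\RR^{3d}$. Since $2n<3d$ it has a nonzero solution. Every nonzero solution has $u\ne0$, because the inputs span.

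Let $\Omega$ be the nonempty open set of $\mu$ for which the system has maximal rank. Among all $\mu\in\Omega$ and all solutions, choose $\mu^0$ and $\xi^0=(u^0,v^0,h^0)$ so that
\[
 J=\{k:\ u^0\cdot x_k\ne0\}
\]
has the largest possible size. The rank is constant on $\Omega$, so $\xi^0$ extends to a smooth family of solutions $\xi(\mu)$ for $\mu$ near $\mu^0$. By continuity $u(\mu)\cdot x_k\ne0$ for $k\in J$, and by maximality $u(\mu)\cdot x_k=0$ for $k\notin J$.

Let $S$ be the orthogonal complement of $\{x_k:k\notin J\}$. By \eqref{eq:dir}, $\xi(\mu)\in S^3$ for all $\mu$ near $\mu^0$. Since $u^0\in S$, we have $S\ne\{0\}$, and $J$ is the set that Lemma~\ref{lem:open} associates with $S$. For $r=1$ the map in that lemma is
\[
 \Phi_k(\xi)=(u\cdot x_k)(v\cdot x_k)-(h\cdot x_k)^2 ,
\]
and \eqref{eq:dir} gives $\Phi(\xi(\mu))=0$. It remains to show that the differential of $\Phi$ at $\xi^0$ is onto.

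Let $c\in\RR^J$ be orthogonal to its image. Then the quadratic form $\Psi=\sum_{k\in J}c_k\Phi_k$ on $S^3$ has zero gradient at $\xi^0$. Fix a direction $\nu\in\RR^n$, and let a dot denote the derivative along $\mu^0+\tau\nu$ at $\tau=0$. Differentiating $\Psi(\xi(\mu^0+\tau\nu))=0$ twice gives
\[
 0=2\Psi(\dot\xi)+\nabla\Psi(\xi^0)\cdot\ddot\xi=2\Psi(\dot\xi).
\]
Write $\beta_k=u\cdot x_k$. Differentiating \eqref{eq:dir} we find, at $\mu=\mu^0$,
\[
 \Phi_k(\dot\xi)=\dot\beta_k\big(\mu_k^2\dot\beta_k+2\mu_k\nu_k\beta_k\big)-\big(\mu_k\dot\beta_k+\nu_k\beta_k\big)^2=-\nu_k^2\beta_k^2 .
\]
Thus $\sum_{k\in J}c_k\beta_k^2\nu_k^2=0$ for every $\nu$. Since $\beta_k\ne0$ on $J$, this forces $c=0$, and Lemma~\ref{lem:open} applies. The upper bound $2d-1$ is Lemma~\ref{lem:base}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:generic}}\label{app:generic}

Removing inputs cannot help identification, so by Fubini's theorem we may assume that $n=n_c-1=N+D-1$, where $N=d-r$. Fix linearly independent $x_1,\dots,x_N$, and let the columns of $U\in\RR^{d\times r}$ be a basis of their orthogonal complement. The space
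\[
 \mathcal T=\{UV^T+VU^T:\ V\in\RR^{d\times r}\}
\]
consists of the symmetric matrices whose quadratic form vanishes on the span of $x_1,\dots,x_N$, and it has dimension $D$. For $k\le N$, the subspace $\mathcal T_k=\{H\in\mathcal T:Hx_k=0\}$ is proper, so it has dimension at most $D-1$.

Let $\ell_k(H)=x_k^THx_k$. A nonzero quadratic form vanishes only on a null set. Therefore almost every new input lowers by one the dimension of any given nonzero space of symmetric matrices on which we impose $\ell_k=0$. For almost every choice of the remaining $D-1$ inputs, it follows that the functionals $\ell_k$, $k>N$, are linearly independent on $\mathcal T$, and that their only common zero in each of $\mathcal T_1,\dots,\mathcal T_N$ is $H=0$.

These $D-1$ functionals have a common zero $H=UV^T+VU^T\ne0$ in $\mathcal T$. For $k\le N$ it does not lie in $\mathcal T_k$, and $Hx_k=UV^Tx_k$, so $V^Tx_k\ne0$. Take $S=\RR^d$ in Lemma~\ref{lem:open}. The point $(U,V,0)$ is a zero of $\Phi$.

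Let $c\in\RR^n$ be orthogonal to the image of the differential at this point, and put $Y=\sum_kc_kx_kx_k^T$. Varying $V$ and $U$ gives $YU=0$ and $YV=0$. The first equation says that $\sum_kc_k\ell_k$ vanishes on $\mathcal T$. The $\ell_k$ with $k\le N$ are zero on $\mathcal T$ and the others are independent, so $c_k=0$ for $k>N$. The second equation then reads
\[
 \sum_{k\le N}c_k\,x_k(V^Tx_k)^T=0 .
\]
Since $x_1,\dots,x_N$ are independent and $V^Tx_k\ne0$, we get $c=0$. The differential is onto, and Lemma~\ref{lem:open} applies. \hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem{du} S.~S. Du and J.~D. Lee. On the power of over-parametrization in neural networks with quadratic activation. \emph{ICML}, 2018.
\bibitem{solta} M. Soltanolkotabi, A. Javanmard and J.~D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Trans. Inf. Theory} 65, 2019.
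\bibitem{venturi} L. Venturi, A.~S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{svz} S. Sarao Mannelli, E. Vanden-Eijnden and L. Zdeborov\'a. Optimization and generalization of shallow neural networks with quadratic activation functions. \emph{NeurIPS}, 2020. arXiv:2006.15459.
\bibitem{rwx} Y. Rong, Y. Wang and Z. Xu. Almost everywhere matrix recovery. arXiv:1707.09112, 2017.
\bibitem{dh} L. Demanet and P. Hand. Stable optimizationless recovery from phaseless linear measurements. \emph{J. Fourier Anal. Appl.} 20, 2014.
\bibitem{cl} E.~J. Cand\`es and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found. Comput. Math.} 14, 2014.
\bibitem{ash} E. Abbasi, F. Salehi and B. Hassibi. Universality in learning from linear measurements. arXiv:1906.08396, 2019.
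\bibitem{mbb} S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
\bibitem{gkz} D. Gamarnik, E.~C. K{\i}z{\i}lda\u{g} and I. Zadik. Stationary points of shallow neural networks with quadratic activation function. arXiv:1912.01599, 2019.
\bibitem{fink} J. Finkelstein. Pure-state informationally complete and ``really'' complete measurements. \emph{Phys. Rev. A} 70, 2004.
\bibitem{xu} Z. Xu. The minimum number of measurements for almost-everywhere complex phase retrieval. arXiv:2608.15003, 2026.
\bibitem{bdk} C.~H. Baldwin, I.~H. Deutsch and A. Kalev. Strictly-complete measurements for bounded-rank quantum-state tomography. \emph{Phys. Rev. A} 93, 2016. arXiv:1605.02109.
\bibitem{fsc} S.~T. Flammia, A. Silberfarb and C.~M. Caves. Minimal informationally complete measurements for pure states. \emph{Found. Phys.} 35, 2005. arXiv:quant-ph/0404137.
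\bibitem{zsy} Z. Zhu, A.~M.-C. So and Y. Ye. Universal rigidity and edge sparsification for sensor network localization. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{ni} S.~X.-Y. Ni, M.-C. Yue, K.-F. Cheung and A.~M.-C. So. Phase retrieval via sensor network localization. arXiv:1803.07818, 2018.
\bibitem{jn} T. Jord\'an and V.-H. Nguyen. On universally rigid frameworks on the line. \emph{Contrib. Discrete Math.} 10, 2015.
\bibitem{djs} G.~Z. Dantas e Moura, T. Jord\'an and C. Silverman. On generic universal rigidity on the line. arXiv:2305.14027, 2023.
\bibitem{whiteley} W. Whiteley. Some matroids from discrete applied geometry. In \emph{Matroid Theory}, Contemp. Math. 197, AMS, 1996.
\bibitem{bce} R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
\bibitem{connelly} R. Connelly. Rigidity and energy. \emph{Invent. Math.} 66, 1982.
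\bibitem{loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984.
\bibitem{ak} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems Control Lett.} 55, 2006.
\bibitem{lee} J.~D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.~I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\end{thebibliography}

\end{document}
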